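# The cost of never failing in non-smooth black-box optimization under unknown disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees in safe black-box optimization usually concern the mean of a noisy constraint. We ask what it costs to keep the experiments themselves feasible. The constraint is $L$-Lipschitz in $x\in\mathbb R^d$ for every disturbance, and each rollout draws a new disturbance from an unknown law. Let $K=L\Delta/(\varepsilon\eta)>1$, where $\Delta$ is the initial cost gap, $\varepsilon$ is the stationarity tolerance, and $\eta$ is both the initial margin and the tolerance for active constraints. We find an approximate Fritz John point with at most $V$ expected failures in $O(d^2\lceil Cd^2/V\rceil^{\lfloor K\rfloor})$ rollouts, with constants independent of $d$ and $V$. The exponent of $1/V$ is exactly optimal when $\varepsilon<L$, $K$ is not an integer, and the stationarity radius is small. For small tolerances and large $d$, the base $d^2/V$ is also necessary, with exponent at least $\lfloor K/8\rfloor-2$. For convex problems with condition number $\kappa\ge8$, small relative accuracy $\rho$ and large $d$, the exponent is $\Theta(\kappa\log(1/\rho))$. We also prove a bound for each individual system: a learner that is safe on the whole Lipschitz class pays a factor of order $1/V$ for every expansion of its safe set, even if the system it faces is deterministic.

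## 1 Introduction

**Motivation.** Usmanova, Krause and Kamgarpour (2020) proposed a method that optimizes a non-smooth, non-convex black box with polynomially many noisy measurements, all taken at points where the mean constraints hold. This is the right notion of safety when the noise is a sensor error.

Their application is to steer a vehicle around an obstacle. In such a task, randomness can also act on the vehicle, through wind, friction or the initial state. The measured clearance is then the actual clearance, and a policy with positive mean clearance may collide in many of its rollouts. Moreover, as that work stresses, the noise cannot be held fixed from one measurement to the next. We ask how many rollouts are needed when collisions must be avoided altogether, or limited to a given number.

**Related work.** SafeOpt (Sui et al., 2015) and its Lipschitz-only variant (Fiedler et al., 2024) repeatedly expand a certified region. Local methods scale polynomially with the dimension (Usmanova et al., 2020, 2024; Usmanova and Levy, 2025). These guarantees concern the noise-free or mean constraint. Table 1 compares the local zeroth-order bounds with ours.

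Several works treat realized outcomes. Dragazis and Pacchiano (2026) control realized costs in contextual bandits by reserving a margin computed from a sub-Gaussian bound. Castellano et al. (2021) bound the exposure to unsafe actions in finite problems with binary damage signals. Prinster et al. (2026) control the risk of a deployed policy by conformal calibration. Saligrama (2026) gives regret lower bounds for controllers that must be safe under several models. Scenario optimization (Calafiore and Campi, 2005) controls the violation probability of the final answer, given access to the sampled constraint functions. To our knowledge, the number of rollouts needed under a budget on total realized failures was not known for Lipschitz black boxes.

Our optimality condition adapts that of Grimmer and Jia (2023), which builds on Goldstein (1977). Our inner loop combines known tools: randomized smoothing (Flaxman et al., 2005), its link to Goldstein stationarity (Lin et al., 2022; Kornowski and Shamir, 2024), and the choice of directions by online learning (Cutkosky et al., 2023). The coordinate-wise information bound behind the factor $d^2$ follows the approach of Shamir (2013).

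| | Safety | Problem | Number of rollouts |
|---|---|---|---|
| Usmanova et al. (2020) | mean | non-smooth, non-convex | $\tilde O(d^3/\eta^9)$ for an $\eta$-KKT point of a smoothed problem |
| Usmanova et al. (2024) | mean | smooth, non-convex | $\tilde O(d^2/\eta^7)$ for an $\eta$-KKT point |
| This work, $V\to0$ | realized | non-smooth, non-convex | $\Theta(V^{-\lfloor K\rfloor})$ |
| This work, $d\to\infty$ | realized | non-smooth, non-convex | $d^2(d^2/V)^{\Theta(K)}$ |
| This work, $d\to\infty$ | realized | non-smooth, convex | $d^2(d^2/V)^{\Theta(\kappa\log(1/\rho))}$ |

*Table 1. Our rows hold under the conditions of Corollary 8 and Theorem 9. In the last two, $V=d^{2-\chi}$ for a fixed $\chi>0$.*

**Our contributions.** We assume a known Lipschitz constant and a starting point with a known margin under every disturbance.

1. We give an algorithm that meets any failure budget $V$ (Theorem 5). Its optimality guarantee concerns the original non-smooth functions.
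2. For every system and every $V<1/2$, we bound the cost of reaching a target from both sides by the number of expansions needed to get there (Theorem 6). It follows that our exponent of $1/V$ is exact, for $\varepsilon<L$, non-integer $K>1$ and a small stationarity radius.
3. We locate a threshold in the failure budget. For small tolerances and large $d$, a budget below a small multiple of $d^2$ forces $\exp(\Omega(\min\{K,d\}))$ rollouts (Theorem 7). A budget of $d^2$ times a polynomial in the other parameters permits polynomially many.
4. For convex problems with $\kappa\ge8$, $\rho\le1/300$ and large $d$, we determine the exponent up to an absolute constant (Theorem 9).

## 2 Problem statement

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $(a)_+=\max\{a,0\}$. The symbol $\partial$ denotes the Clarke subdifferential in $x$, and $\Pi_X$ the projection onto $X$.

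**Problem formulation.** A *plant* consists of a random disturbance $\xi$ and jointly measurable functions $F^0(x,\xi),\dots,F^m(x,\xi)$. Put
$$f(x)=\mathbb E F^0(x,\xi),\qquad G(x,\xi)=\max_{1\le i\le m}F^i(x,\xi).$$
We consider
$$\min_{x\in\mathbb R^d} f(x)\quad\text{subject to}\quad G(x,\xi)\le0\ \text{ for all }\xi. \tag{1}$$

**Assumption 1.** The function $f$ and all functions $G(\cdot,\xi)$ are $L$-Lipschitz, and $\operatorname{Var}F^0(x,\xi)\le\sigma^2$ for all $x$.

**Assumption 2.** A known point $x_0$ satisfies $G(x_0,\xi)\le-\eta<0$ for all $\xi$, and $f(x_0)-\inf f\le\Delta$.

The constants $L,\sigma,\eta,\Delta$ are known. The *class* consists of all plants satisfying both assumptions with these constants.

**Information.** A *rollout* at $x$ draws an independent copy of $\xi$ and returns $F^0(x,\xi)$ and $G(x,\xi)$. It is a *failure* if $G(x,\xi)>0$. A learner makes at most $N$ adaptive, possibly randomized rollouts, and outputs one of the points it has rolled out. It is **$V$-safe** if its expected number of failures is at most $V$ on every plant of the class.

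A $\delta$-safe learner has no failure with probability at least $1-\delta$. Conversely, a learner with the latter property becomes $\delta$-safe if it is stopped at its first failure.

**Goal.** Fix $r>0$, $0<\varepsilon\le L$ and $p\in(0,1)$. Let $\mathcal G(x)$ be the closed convex hull of

- the sets $\partial f(z)$ with $z\in\mathbb B(x,r)$, and
- the sets $\partial G(z,\xi)$ with $z\in\mathbb B(x,r)$ and $G(z,\xi)>-\eta$.

A point $x$ is a *solution* if
$$\mathbb P\{G(x,\xi)>0\}\le p, \tag{S.1}$$
$$\operatorname{dist}(0,\mathcal G(x))\le\varepsilon. \tag{S.2}$$
As in scenario optimization, feasibility is required up to probability $p$, and optimality is measured against (1).

Condition (S.2) is an approximate Fritz John condition. It holds at every local minimizer of (1), since otherwise some direction decreases $f$ and all nearly active constraints. Suppose that all convex combinations of the constraint subgradients above have norm at least $l>\varepsilon$. Then the cost has weight at least $(l-\varepsilon)/(l+L)$ in (S.2), and dividing by this weight gives an approximate KKT condition.

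Let $N^*(V)$ be the least $N$ for which some $V$-safe learner outputs a solution with probability at least $3/4$ on every plant of the class. The governing parameter is
$$K=\frac{L\Delta}{\varepsilon\eta}.$$
It counts the steps of length $\eta/L$ needed to descend by $\Delta$ at slope $\varepsilon$.

## 3 Proposed approach

We proceed in stages. Each stage stays in a ball of radius about $\eta/L$, whose center has been tested for near misses. Within a stage, we steer by the worst outcome in a batch of rollouts, so that the next center passes its test. The batches shrink geometrically, because each test must be long enough to cover the entire following stage.

### 3.1 Zeroth-order gradient estimation

For an $L'$-Lipschitz function $\varphi$, let $\varphi_\nu(x)=\mathbb E\varphi(x+\nu b)$, where $b$ is uniform on the unit ball. Then $|\varphi_\nu-\varphi|\le L'\nu$. The function $\varphi_\nu$ is continuously differentiable, and
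$$\nabla\varphi_\nu(x)=\mathbb E\nabla\varphi(x+\nu b)=\frac d\nu\,\mathbb E[\varphi(x+\nu e)e], \tag{2}$$
where $e$ is uniform on the unit sphere (Flaxman et al., 2005). For $\|w\|\le1$, define $\bar\nabla\varphi(x,w)=\int_0^1\nabla\varphi_\nu(x-s\nu w)\,ds$. Then
$$\varphi_\nu(x)-\varphi_\nu(x-\nu w)=\nu\langle\bar\nabla\varphi(x,w),w\rangle. \tag{3}$$
Given independent unbiased measurements $\Phi,\Phi'$ of $\varphi$, and $s$ uniform on $[0,1]$, we use the estimator
$$\frac d\nu\big(\Phi(x-s\nu w+\nu e)-\Phi'(x)\big)e. \tag{4}$$

**Fact 1.** *Suppose the measurements have variance at most $\Sigma^2$. Let $0<a\le L'$, $\alpha'\in(0,1)$, and*
$$M=\left\lceil\frac{4d^2(L'^2+\Sigma^2/\nu^2)}{a^2\alpha'}\right\rceil.$$
*The average of $M$ independent copies of (4) is within $a$ of $\bar\nabla\varphi(x,w)$ with probability at least $1-\alpha'$. The average of $M$ measurements at $x$ is within $L'\nu$ of $\varphi(x)$ with probability at least $1-\alpha'$.*

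We call either average an *estimate*, and call it *accurate* if it meets its bound. An estimate takes at most $2M$ measurements.

### 3.2 Worst-of-$n$ constraint function

For a batch size $n$ and a margin $\mu$, define
$$H_{n,\mu}(x)=\max_{1\le i\le n}\big(G(x,\xi_i)+\mu\big)_+,\qquad h_{n,\mu}(x)=\mathbb E H_{n,\mu}(x),$$
with independent $\xi_i$. One unbiased measurement of $h_{n,\mu}$ takes $n$ rollouts. The expected worst of $n$ draws is a known risk measure (Cherny and Madan, 2009).

**Fact 2.** *The function $h_{n,\mu}$ is $L$-Lipschitz and non-decreasing in $n$. It is convex if all $G(\cdot,\xi)$ are. If $\lambda>0$ and $h_{n,\mu}(x)\le\lambda/2$, then $\mathbb P\{G(x,\xi)>-\mu+\lambda\}\le1/n$.*

Both facts are proved in Appendix A.

### 3.3 Margin tests and the algorithm

The procedure $\mathrm{Test}(x,\lambda,\ell)$ makes $\ell$ rollouts at $x$. It passes if all of them satisfy $G\le-\lambda$.

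Fix an error probability $\alpha\in(0,1)$ and an integer $k\ge1$ with $k>K-1$. Set
$$\gamma=\frac{k+1-K}{4(k+1)},\qquad a=\frac{\gamma\varepsilon}4,\qquad S=\left\lceil\frac{17L}{\gamma\varepsilon}+\frac{2\eta}{Lr}\right\rceil,\qquad \nu=\frac{\eta}{L(S+17)},$$
$$A=(k+1)(S+17),\qquad T=\lceil(2AL/a)^2\rceil.$$
Take $M$ from Fact 1 with
$$L'=AL,\qquad \Sigma=\sigma+A(k+1)\eta,\qquad \alpha'=\frac{\alpha}{2(k+1)S(2T+1)}.$$
Finally, set
$$W=2MS(2T+1)+1,\quad B=\left\lceil\frac{2k^2W}{\alpha V}\right\rceil,\quad n_j=\lceil1/p\rceil B^{k-j},\quad \ell_j=\left\lfloor\frac{kWn_{j+1}}V\right\rfloor.$$

**Algorithm 1: Shrinking Batch Method (ShriBa).** Start at $x=x_0$. For stages $j=0,\dots,k$:

1. Put $\varphi^0=f$ and $\varphi^1=A\,h_{n_j,\eta}$.
2. Repeat $S$ times:
   - (a) Estimate $\varphi^1(x)$. Put $I=\{0,1\}$ if the estimate is at least $4AL\nu$, and $I=\{0\}$ otherwise. Put $w_1=0$.
   - (b) For $t=1,\dots,T$, compute estimates $g^i$ of $\bar\nabla\varphi^i(x,w_t)$ for $i\in I$. If $\langle g^i,w_t\rangle\ge\varepsilon-3a$ for all $i\in I$, replace $x$ by $x-\nu w_t$ and end this repetition. Otherwise let $g_t$ be an estimate that violates the inequality, and put $w_{t+1}=\Pi_{\mathbb B(0,1)}\big(w_t+g_t/(2AL\sqrt T)\big)$.
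   - (c) If none of the $T$ rounds produced a move, stop and output $x$.
3. If $j<k$, run $\mathrm{Test}(x,\eta-16L\nu,\ell_j)$. If it does not pass, stop and output $x_0$.

If stage $k$ is completed, output $x_0$.

## 4 Safety and convergence analysis

### 4.1 Safety

Safety rests on the tests alone, and holds even when estimates are inaccurate. We use a form of the classical tolerance bound (Wilks, 1941).

**Lemma 3.** *Let Assumption 1 hold. Suppose a learner runs $\mathrm{Test}(x,\lambda,\ell)$ and, only if it passes, makes at most $N'$ further rollouts in $\mathbb B(x,\lambda/L)$. The expected number of failures among these is at most $N'/(\ell+1)$.*

**Proposition 4.** *Under Assumptions 1 and 2, ShriBa is $V$-safe.*

The proofs are in Appendix B.

### 4.2 Convergence

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $k\ge1$ be an integer with $k>K-1$. For every $V>0$, ShriBa is $V$-safe, outputs a solution with probability at least $1-\alpha$, and makes at most*
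$$\frac{Cd^2}{p}\left\lceil\frac{Cd^2}{V}\right\rceil^{k}$$
*rollouts. The constant $C$ does not depend on $d,m,p,V$. It is bounded by a polynomial in $k$, $1/(k+1-K)$, $L/\varepsilon$, $\eta/(Lr)$, $\sigma/\eta$ and $1/\alpha$.*

For $K\ge1$, the choice $k=\lfloor K\rfloor$ gives the best exponent. The choice $k=\lceil K\rceil$ removes the dependence on $1/(k+1-K)$.

**Proof sketch.** Every iterate satisfies $h_{n_j,\eta}\le8L\nu$, and shrinking the batch preserves this bound. By Fact 2, the tests are likely to pass. A completed stage lowers the cost by almost $\varepsilon\eta/L$, so the method stops by stage $k$. When it stops, the regret bound for the directions $w_t$ gives (S.2). Appendix C contains the full proof.

### 4.3 Lower bounds

Fix a plant and a non-empty closed target set $\mathcal T$. For $\theta\in(0,1)$, a *$\theta$-chain of length $k$* is a sequence $z_k,\dots,z_0$ with $z_0\in\mathcal T$ and
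$$\mathbb P\big\{G(z_j,\xi)+L\|z_j-z_{j-1}\|>0\big\}\le\theta^j,\qquad j=1,\dots,k. \tag{5}$$
The *depth* $k(\theta)$ is the least length of such a chain with $z_k\in\mathbb B(x_0,\eta/L)$. It is infinite if there is none.

If $G$ does not depend on $\xi$, the depth does not depend on $\theta$. It is then the number of expansions that the reachability operator of Sui et al. (2015), with zero tolerance, needs to get from $\mathbb B(x_0,\eta/L)$ to $\mathcal T$.

**Theorem 6.** *Fix any plant of the class, a non-empty closed set $\mathcal T$, and $0<V<1/2$. Let $N_{\mathcal T}$ be the least $N$ for which some $V$-safe learner rolls out a point of $\mathcal T$ with probability at least $3/4$ on this plant. Then*
$$\frac14\left(\frac1{2V}\right)^{k(2V)}\le N_{\mathcal T}\le2\left(\frac2V\right)^{k(V/10)}.$$

Here the learner may be tailored to the given plant. Only its safety must hold on the whole class.

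**Proof sketch.** We modify the extreme quantiles of $G$ in layers around the target. In the outermost layer, the modification can be noticed with probability at most $\theta^k$ per rollout. In every other layer, a fraction at least $\theta$ of the rollouts that could reveal it are failures. This gives $3/4\le N\theta^k+V/\theta$. Appendix D contains the full proof.

**Theorem 7.** *For the class given by Assumptions 1 and 2, the following hold.*

*(a) Let $d\ge1$, $\varepsilon<L$ and $V<1/2$. For every integer $k$ with $1\le k<K-Lr/\eta$,*
$$N^*(V)\ge\tfrac14(2V)^{-k}.$$

*(b) There is an absolute constant $c>0$ with the following property. If $\varepsilon\le L/20$, $r\le2\eta/L$, $K\ge24$, $d\ge1/c$ and $V\le cd^2$, then*
$$N^*(V)\ge\min\left\{cd^2\left(\frac{cd^2}V\right)^{\lfloor K/8\rfloor-2},\ e^{cd}\right\}.$$

**Proof sketch.** Part (a) applies Theorem 6 to a constant constraint. For (b), an obstacle appears at a random distance, and it can be avoided only along a hidden direction. Learning this direction takes $\Omega(d^2)$ encounters with the obstacle. The distance has a geometric law, which gives $\Omega(d^2)\le N\theta^k+V/\theta$. Appendices E and F contain the full proof.

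**Remark.** The plants in (b) have one constraint and a known, noise-free cost. At each point, the constraint noise lies in an interval of length $33\eta$. The constraint qualification of Section 2 holds with $l=L/20$ wherever (S.1) holds. A path on which no rollout can fail joins $x_0$ to a global minimizer.

**Corollary 8.** *In each statement, the parameters not being varied are fixed.*

*(a) If $\varepsilon<L$, $K>1$ is not an integer, and $r<(K-\lfloor K\rfloor)\eta/L$, then*
$$N^*(V)=\Theta\big(V^{-\lfloor K\rfloor}\big)\qquad\text{as }V\to0.$$

*(b) Let $\varepsilon\le L/20$, $r\le2\eta/L$, $K\ge24$, and $V=d^{2-\chi}$ with $\chi>0$. As $d\to\infty$,*
$$\Omega\big(d^{\,2+\chi(\lfloor K/8\rfloor-2)}\big)\le N^*(V)\le O\big(d^{\,2+\chi\lfloor K\rfloor}\big).$$

*(c) Let $V<1/2$, $\varepsilon=\eta$ and $r=\eta/L$. As $\eta\to0$,*
$$\Omega(\eta^{-2})\le\ln N^*(V)\le O\big(\eta^{-2}\ln(1/\eta)\big).$$

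*Proof.* For (a) and (b), combine Theorem 5 at $k=\lfloor K\rfloor$, $\alpha=1/4$ with the corresponding part of Theorem 7. In (c), $K=L\Delta/\eta^2$. Use Theorem 5 with $k=\lceil K\rceil$, and Theorem 7(a) with $k=\lceil K\rceil-2$. ∎

### 4.4 Convex problems

In this subsection, problem (1) and all rollouts are restricted to a known ball $X=\mathbb B(x_0,R)$. The following replaces Assumption 2.

**Assumption 3.** The function $f$ and all $G(\cdot,\xi)$ are convex on $X$. For a known $\beta\in(0,LR]$, we have $G(x_0,\xi)\le-\beta$ for all $\xi$.

Put $\kappa=LR/\beta$, and let $f^*$ be the optimal value. For $\rho\in(0,1)$, a solution is now a point satisfying (S.1) and $f(x)\le f^*+\rho LR$. Define $N^*_{\rm cvx}(V)$ accordingly.

**Theorem 9.** *For the class given by Assumptions 1 and 3, the following hold.*

*(a) There is a constant $C$, bounded by a polynomial in $\kappa$, $1/\rho$ and $\sigma/(LR)$, such that for all $d$ and $V>0$,*
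$$N^*_{\rm cvx}(V)\le\frac{Cd^2}p\left\lceil\frac{Cd^2}V\right\rceil^{2\kappa\ln(4/\rho)}.$$

*(b) There is an absolute constant $c>0$ with the following property. If $\kappa\ge8$, $\rho\le1/300$, $d\ge\kappa^2/c$ and $V\le cd^2/\kappa^4$, then*
$$N^*_{\rm cvx}(V)\ge\min\left\{\frac{cd^2}{\kappa^4}\left(\frac{cd^2}{\kappa^4V}\right)^{k},\ e^{cd/\kappa^2}\right\},\qquad k=\left\lfloor\frac\kappa{17}\ln\frac1{4\rho}\right\rfloor-1.$$
*This holds even for a known linear cost, with each $G(\cdot,\xi)$ a maximum of two affine functions.*

For example, take $\rho=1/d$ and fix $\kappa\ge8$, $V$, $p$ and $\sigma/(LR)$. Then $N^*_{\rm cvx}(V)=\exp(\Theta(\ln^2d))$. Convexity therefore does not restore polynomial complexity.

**Proof sketch.** The algorithm approaches each candidate along the ray from $x_0$. Each test allows it to cover a fraction $1/(2\kappa)$ of the remaining distance. The lower bound places obstacles at the same geometric scales. Appendix G contains the full proof.

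## 5 Consequences for policy search

Consider a deterministic control task whose acceptable policies lie at depth ten. A learner that knows the task is deterministic can verify a given chain with eleven rollouts. Now require a failure budget of $0.01$ under all disturbances allowed by Assumptions 1 and 2. By Theorem 6, the learner needs more than $2\cdot10^{16}$ rollouts on the same task. An efficient method must therefore accept more failures or know more about the disturbance.

The lower bounds use noise whose law varies with $x$ and whose range is not small compared with the margin. They do not apply to models that exclude this, such as additive noise with a fixed law. The constants in our upper bounds are large, and we report no experiments. The factor of about eight between the exponents in Corollary 8(b) remains open.

## Appendix A. Proofs of Facts 1 and 2

**Fact 1.** By (2) and $\mathbb Ee=0$, the estimator (4) has mean $\bar\nabla\varphi(x,w)$. Its two measurement points are at most $2\nu$ apart. Its second moment is therefore at most
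$$(d/\nu)^2\big(4L'^2\nu^2+2\Sigma^2\big)\le Ma^2\alpha'.$$
Also $\Sigma^2\le M(L'\nu)^2\alpha'$, because $a\le L'$. Both claims follow from Chebyshev's inequality. ∎

**Fact 2.** Maxima and expectations preserve Lipschitz continuity and convexity. Adding a sample cannot decrease a maximum. Let $q=\mathbb P\{G(x,\xi)>-\mu+\lambda\}$. By Markov's inequality,
$$e^{-qn}\ge(1-q)^n=\mathbb P\{H_{n,\mu}(x)\le\lambda\}\ge\tfrac12.$$
Hence $q\le(\ln2)/n$. ∎

## Appendix B. Proofs of Lemma 3 and Proposition 4

**Lemma 3.** Condition on the history before the test, and put $q=\mathbb P\{G(x,\xi)>-\lambda\}$. For $z\in\mathbb B(x,\lambda/L)$, the inequality $G(z,\xi)>0$ implies $G(x,\xi)>-\lambda$. So each further rollout fails with conditional probability at most $q$. The test passes with probability $(1-q)^\ell$. The expected number of failures is thus at most $N'q(1-q)^\ell\le N'/(\ell+1)$. ∎

**Proposition 4.** The parameters satisfy
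$$\frac{\ell_j}{n_j}\le\frac{kW}{VB}\le\frac\alpha{2k}. \tag{6}$$
Stage $j$ computes at most $S(2T+1)$ estimates and runs at most one test. By (6), it makes at most $Wn_j$ rollouts.

Each move has length at most $\nu$, and each estimate uses points within $2\nu$ of the current iterate. Hence all rollouts of a stage, including its final test, lie within distance
$$(S+1)\nu=(\eta-16L\nu)/L$$
of the point where the stage starts.

Stage $0$ therefore has no failures, by Assumption 2. By Lemma 3, stage $j+1$ has at most $Wn_{j+1}/(\ell_j+1)\le V/k$ expected failures. Sum over $j=0,\dots,k-1$. ∎

## Appendix C. Proof of Theorem 5

We use the following inequality (Zinkevich, 2003). Let $X$ be closed and convex, and let $y_{t+1}=\Pi_X(y_t-sg_t)$. Then, for all $y\in X$,
$$\sum_{t=1}^T\langle g_t,y_t-y\rangle\le\frac{\|y_1-y\|^2}{2s}+\frac s2\sum_{t=1}^T\|g_t\|^2. \tag{7}$$
The choice of $S$, together with $\varepsilon\le L$, gives
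$$2\nu\le r,\qquad S\nu\ge(1-\gamma)\eta/L,\qquad L\nu\le\gamma\varepsilon\eta/L. \tag{8}$$

**Number of rollouts.** By Appendix B, the total is at most $(k+1)W\lceil1/p\rceil B^k$. By the definitions, $W/d^2$ is bounded by a polynomial in the quantities listed in the theorem. This gives the stated count. Safety is Proposition 4.

**Accuracy.** Let $z$ be within $2\nu$ of an iterate at which estimates are computed. Then $\|z-x_0\|\le(k+1)\eta/L$. Since $H_{n,\eta}(x_0)=0$,
$$0\le H_{n,\eta}(z)\le(k+1)\eta=AL\nu. \tag{9}$$
So Fact 1 applies to $\varphi^0$ and $\varphi^1$. With probability at least $1-\alpha/2$, all estimates are accurate.

**An invariant.** Write $h=h_{n_j,\eta}$ during stage $j$. We claim that, while all estimates are accurate, every iterate satisfies
$$h_\nu(x)\le7L\nu. \tag{10}$$
This holds at $x_0$, where $h=0$. A change of stage preserves it, because $n_{j+1}\le n_j$.

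At a move, $\langle\bar\nabla\varphi^i(x,w_t),w_t\rangle\ge\varepsilon-4a=(1-\gamma)\varepsilon$ for each $i\in I$. By (3), each such $\varphi^i_\nu$ decreases by at least $(1-\gamma)\varepsilon\nu$. This preserves (10) if $1\in I$. If $1\notin I$, then $h(x)<5L\nu$, so $h_\nu(x-\nu w_t)\le7L\nu$. The claim follows.

By (10), $h(x)\le8L\nu$. Fact 2 gives
$$\mathbb P\{G(x,\xi)>-\eta+16L\nu\}\le1/n_j\le p.$$
Thus every iterate satisfies (S.1). Moreover, by (6), a test that is reached after accurate estimates passes with conditional probability at least $1-\alpha/(2k)$.

Consequently, with probability at least $1-\alpha$, all estimates are accurate and all tests pass. We work on this event.

**Termination.** Suppose all $k+1$ stages are completed. By (8), $f_\nu$ then decreases by at least
$$(k+1)S(1-\gamma)\varepsilon\nu\ge(k+1)(1-2\gamma)\,\varepsilon\eta/L.$$
But $K=(k+1)(1-4\gamma)$, so the decrease is at most
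$$\Delta+L\nu\le\big((k+1)(1-4\gamma)+\gamma\big)\,\varepsilon\eta/L.$$
The second bound is smaller than the first, a contradiction. The method therefore stops in Step 2(c), at some point $x$.

**Stationarity.** Consider the final inner loop. Let $v_t$ be the exact vector estimated by $g_t$. We have $\|g_t\|\le2AL$ and $\langle g_t,w_t\rangle<\varepsilon-3a$. Apply (7) to the vectors $-g_t$ and maximize over the unit ball. This gives
$$\Big\|\frac1T\sum_tg_t\Big\|\le\varepsilon-3a+\frac{2AL}{\sqrt T}\le\varepsilon-2a,\qquad\text{so}\qquad\Big\|\sum_tv_t\Big\|\le T\varepsilon. \tag{11}$$

We show that $v_t=\omega_t\tilde v_t$ with $\omega_t\ge1$ and $\tilde v_t\in\mathcal G(x)$. Let $Y=x-s\nu w_t+\nu b$, with $s$ and $b$ as in Section 3.1. This point has a density and lies in $\mathbb B(x,2\nu)\subseteq\mathbb B(x,r)$.

If $v_t$ comes from the cost, then $v_t=\mathbb E\nabla f(Y)\in\mathcal G(x)$, and we take $\omega_t=1$.

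Otherwise $v_t=A\,\mathbb E\nabla H(Y)$, where $H=H_{n_j,\eta}$ and the expectation also covers the batch. By Rademacher's and Fubini's theorems, $H$ and all $G(\cdot,\xi_i)$ are almost surely differentiable at $Y$. There are two cases.

- If $H(Y)=0$, then $Y$ minimizes $H$, so $\nabla H(Y)=0$.
- If $H(Y)>0$, then $\nabla H(Y)=\nabla G(Y,\xi_i)$ for a maximizing index $i$, and $G(Y,\xi_i)>-\eta$. So $\nabla H(Y)\in\mathcal G(x)$.

We take $\omega_t=A\,\mathbb P\{H(Y)>0\}$ and $\tilde v_t=\mathbb E[\nabla H(Y)\mid H(Y)>0]$. Since $1\in I$, we have $h(x)\ge3L\nu$, and hence $\mathbb EH(Y)\ge L\nu$. By (9), $\mathbb P\{H(Y)>0\}\ge1/A$, so $\omega_t\ge1$.

The vector $\sum_tv_t/\sum_t\omega_t$ therefore belongs to $\mathcal G(x)$. By (11), its norm is at most $\varepsilon$. ∎

## Appendix D. Proof of Theorem 6

**Upper bound.** Take a $(V/10)$-chain of length $k=k(V/10)$, and put $B=\lceil1/V\rceil\le2/V$. For $j=k,\dots,0$, roll out $z_j$ exactly $B^j$ times. Stop after level $j\ge1$ if one of its rollouts produced the event in (5). This takes at most $2B^k$ rollouts. On the given plant, it stops early with probability at most $\sum_{j\ge1}5^{-j}=1/4$.

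Now run this learner on any plant of the class. Let $q_j$ be the probability of the event in (5), and let $P_j$ be the probability of reaching level $j$. Level $k$ has no failures. For $j\ge1$, write $n=B^j$. The expected number of failures at level $j-1$ is at most
$$\frac1BP_j\,nq_j(1-q_j)^n\le\frac1BP_j\big(1-(1-q_j)^n\big)=\frac{P_j-P_{j-1}}B.$$
The sum over $j$ is at most $1/B\le V$.

**Lower bound.** Put $\theta=2V$. It suffices to prove $N\ge\theta^{-k}/4$ for every integer $k$ with $1\le k\le k(\theta)$.

*Layers.* Let $\mathcal T_0=\mathcal T$ and
$$\mathcal T_j=\mathcal T_{j-1}\cup\big\{x:\ \mathbb P\{G(x,\xi)+L\operatorname{dist}(x,\mathcal T_{j-1})>0\}\le\theta^j\big\}.$$
The probability is lower semicontinuous in $x$ by Fatou's lemma, so these sets are closed.

Every point of $\mathcal T_j$ starts a $\theta$-chain of length at most $j$. Indeed, a point of $\mathcal T_j\setminus\mathcal T_{j-1}$ can be linked to a nearest point of $\mathcal T_{j-1}$. By induction, that point starts a chain of some length $i\le j-1$, and $\theta^j\le\theta^{i+1}$. Since $k\le k(\theta)$, it follows that
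$$L\operatorname{dist}(x_0,\mathcal T_{k-1})>\eta. \tag{12}$$

*Quantile representation.* For $v\in(0,1)$, let
$$Q(x,v)=\inf\{g:\mathbb P\{G(x,\xi)>g\}\le v\}.$$
The function $Q(\cdot,v)$ is $L$-Lipschitz, and $Q(x_0,v)\le-\eta$. Also,
$$Q(x,v)>g\iff\mathbb P\{G(x,\xi)>g\}>v. \tag{13}$$
Let $U$ be uniform on $(0,1)$. Then $Q(x,U)$ has the law of $G(x,\xi)$. Using a second uniform variable, draw the cost measurement from its conditional law given $G(x,\xi)=Q(x,U)$. This reproduces the observations of the given plant. We call the resulting run the *reference run*.

*Modified plants.* Let $I$ be the largest $j\in\{0,\dots,k\}$ with $U\le\theta^j$, so that $\mathbb P\{I\ge j\}=\theta^j$. For $\zeta>0$, keep the same cost measurement and set
$$G_\zeta(x,U)=\begin{cases}Q(x,U),&I=0,\\ \max\{Q(x,U),\ \zeta-L\operatorname{dist}(x,\mathcal T_{I-1})\},&I\ge1.\end{cases}$$
By (12), this plant belongs to the class for all small $\zeta$.

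Call a rollout of the reference run *flagged* if $x\in\mathcal T_I$. Call it *bad* if $I\ge1$ and $x\in\mathcal T_{I-1}$. Bad rollouts are flagged. Let $E$ be the event that a flagged rollout exists and the first one is bad.

At an unflagged rollout with $I\ge1$, the definition of $\mathcal T_I$ and (13) give
$$Q(x,U)>-L\operatorname{dist}(x,\mathcal T_{I-1}).$$
There are at most $N$ rollouts. So for each outcome and all sufficiently small $\zeta$, we have $G_\zeta=Q$ at every unflagged rollout.

With the same randomness, the run on $G_\zeta$ then chooses the same points up to and including the first flagged rollout. On $E$, that rollout has $G_\zeta\ge\zeta>0$ and fails. Letting $\zeta\to0$, Fatou's lemma and $V$-safety give $\mathbb P(E)\le V$.

*Counting.* Suppose $i\le k$ is the least index with $x\in\mathcal T_i$. A rollout at $x$ is flagged with probability $\theta^i$. If $i<k$, it is bad with probability $\theta^{i+1}$. Points outside $\mathcal T_k$ are never flagged. Thus, at every $x$,
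$$\mathbb P(\text{flagged})\le\theta^k+\mathbb P(\text{bad})/\theta.$$
Sum this over the rollouts up to and including the first flagged one. A rollout in $\mathcal T$ is always flagged, so
$$\tfrac34\le\mathbb P(\text{some rollout is flagged})\le N\theta^k+\mathbb P(E)/\theta\le N\theta^k+\tfrac12.\qquad∎$$

## Appendix E. An information lemma

Let $k\ge1$ and $\tau>0$, and put
$$\Lambda=(d-1)\tau^2,\qquad n_*=\Lambda^2/1280,\qquad\theta=V/n_*.$$
Assume $\Lambda\ge12$ and $V\le n_*$.

The disturbance is a pair $\xi=(J,Z)$ of independent variables. The index $J\in\{0,\dots,k\}$ satisfies $\mathbb P\{J\le j\}=\theta^{k-j}$. The variable $Z$ has density $\cos^2(\pi v/2)$ on $[-1,1]$.

Consider plants $G_u$, indexed by $u\in\{\pm(d-1)^{-1/2}\}^{d-1}$, with a common noise-free cost. Let $z(x)$ take values in the unit ball of $\mathbb R^{d-1}$, and let $\iota(x)\in\mathbb R\cup\{+\infty\}$. Neither map depends on $u$. Call $x$ *aligned* if $|\langle u,z(x)\rangle|>\tau$.

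**Lemma 10.** *Suppose there are functions $\Gamma_0,\Gamma_1$, independent of $u$, such that the following hold for every $u$ and every $x$ that is not aligned.*

1. *If $J\ge\iota(x)$, then $G_u(x,\xi)=\Gamma_0(x)$. Otherwise $G_u(x,\xi)=\Gamma_1(x,J,\langle u,z(x)\rangle+\tau Z)$.*
2. *If $J<\iota(x)-1$, then $G_u(x,\xi)>0$.*
3. *The point $x$ is not a solution.*

*Suppose that, on each of these plants, a learner has at most $V$ expected failures and outputs a solution with probability at least $3/4$. Then*
$$N\ge\min\{n_*(n_*/V)^k,\ e^{\Lambda/8}\}.$$

*Proof.* Assume $N<e^{\Lambda/8}$, so that $2N\le e^{\Lambda/4}$. Draw $u$ uniformly. Call rollout $s$ *flagged* if $J_s<\iota(x_s)$. Let $D$ count the flagged rollouts strictly before the first aligned one, or all flagged rollouts if none is aligned. We bound $\mathbb ED$ from both sides.

**Flagged rollouts cause failures.** For every $\iota$,
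$$\mathbb P\{J<\iota\}\le\theta^k+\mathbb P\{J<\iota-1\}/\theta.$$
For $\iota\le1$, the left side is at most $\mathbb P\{J=0\}=\theta^k$. For $\iota>1$, let $j\ge1$ be the largest index in $\{0,\dots,k\}$ below $\iota$. The left side is then $\theta^{k-j}$, and $\mathbb P\{J<\iota-1\}\ge\theta^{k-j+1}$.

The variable $J_s$ is independent of $(u,x_1,\dots,x_s)$. Summing over the rollouts before the first aligned one and using condition 2, we get
$$\mathbb ED\le N\theta^k+V/\theta=N\theta^k+n_*. \tag{14}$$

**A simulated run.** Let $n=\lfloor\Lambda^2/160\rfloor$. Run the learner with the same randomness, but answer its constraint queries as follows.

- At an unflagged rollout, return $\Gamma_0(x_s)$.
- At each of the first $n$ flagged rollouts, return $\Gamma_1(x_s,J_s,Y_s)$, where $Y_s=\Pi_{[-\tau,\tau]}\langle u,z(x_s)\rangle+\tau Z_s$.
- At later flagged rollouts, return $0$.

Put $Y_s=0$ wherever it has not been defined, and stop after at most $N$ rollouts. Let $\mathcal H$ consist of the learner's random seed, all $J_s$, and all $Y_s$. It determines the simulated queries.

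**Information in one observation.** Suppose a bit with probabilities $q$ and $1-q$ selects one of two densities $p_0,p_1$. Bounding relative entropy by the $\chi^2$-divergence shows that the mutual information between the bit and a sample is at most
$$\int\frac{q(1-q)(p_0-p_1)^2}{qp_0+(1-q)p_1}\le\int(\sqrt{p_0}-\sqrt{p_1})^2. \tag{15}$$
The last step uses $p_0/(1-q)+p_1/q\ge(\sqrt{p_0}+\sqrt{p_1})^2$.

The square root of the density of $Z$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. For two translates of $\tau Z$ whose shifts differ by $h$, the right side of (15) is therefore at most $\pi^2h^2/(4\tau^2)$.

**Information in the run.** Flipping $u_i$ shifts $Y_s$ by at most $2|z_i(x_s)|/\sqrt{d-1}$. The coordinates of $u$ are independent of each other, of the seed, and of the $J_s$. The chain rule and (15) give
$$I(u;\mathcal H)\le\sum_iI(u_i;\mathcal H\mid u_{-i})\le\mathbb E\sum_s\sum_i\frac{\pi^2z_i(x_s)^2}{\Lambda}\le\frac{\pi^2n}\Lambda,$$
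where $s$ ranges over the first $n$ flagged rollouts.

Let $E$ be the event that some simulated query is aligned. If $u$ were independent of $\mathcal H$, Hoeffding's inequality would bound the probability of $E$ by $2Ne^{-\Lambda/2}\le e^{-\Lambda/4}$. Data processing for relative entropy therefore gives $I(u;\mathcal H)\ge\mathbb P(E)\Lambda/4-\ln2$. Hence
$$\mathbb P(E)\le\frac{4\pi^2}{160}+\frac{4\ln2}{12}<\frac12.$$

**Conclusion.** By condition 3, the real run contains an aligned rollout with probability at least $3/4$. If it does and $D\le n$, condition 1 shows that the simulation agrees with it up to the choice of that point. In that case $E$ occurs.

Thus $\mathbb P\{D>n\}\ge1/4$, and $\mathbb ED\ge(n+1)/4\ge2n_*$. With (14), this gives $N\theta^k\ge n_*$. ∎

## Appendix F. Proof of Theorem 7

Take $x_0=0$, and write $x^{(1)}$ for the first coordinate of $x$.

**Part (a).** Since $\Delta/\varepsilon=K\eta/L$, there is $\varepsilon'\in(\varepsilon,L]$ with $k\eta/L+r<\Delta/\varepsilon'$. Consider the deterministic plant
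$$f(x)=\max\{-\varepsilon'x^{(1)},-\Delta\},\qquad G\equiv-\eta.$$
All its solutions lie in $\mathcal T=\{x^{(1)}\ge\Delta/\varepsilon'-r\}$. Every link of a chain has length at most $\eta/L$. A chain of length $k'$ from $\mathbb B(0,\eta/L)$ to $\mathcal T$ therefore requires $k'+1>k$. So the depth is at least $k$, and Theorem 6 applies.

**Part (b): construction.** Put $k=\lfloor K/8\rfloor-2$ and $\tau=1/252$. Take $u,J,Z$ as in Appendix E. Write $x=(2\eta/L)(t,y)$, with $t\in\mathbb R$ and $y\in\mathbb R^{d-1}$. Define an obstacle and a wall by
$$\psi_1=\min\{t-2J,3\}-\tfrac12-\langle u,y\rangle-\tfrac14Z,\qquad \psi_2=2(\|y\|-30).$$
Let
$$G_u(x,\xi)=\eta\big(\max\{0,\psi_1,\psi_2\}-1\big),\qquad f(x)=\max\{-2\varepsilon x^{(1)},-\Delta\}.$$
Both $\psi_1$ and $\psi_2$ are $2$-Lipschitz in $(t,y)$ and negative at the origin. So these plants belong to the class. The cost has its kink at $t=K/4$.

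Set $\iota(x)=t/2$. Set $z(x)=y/63$ if $\|y\|\le63$, and $z(x)=0$ otherwise.

**Conditions 1 and 2 of Lemma 10.** If $\|y\|>63$, then $\psi_2\ge\|y\|+3\ge\psi_1$. The observation depends only on $x$, and the rollout fails.

Now let $\|y\|\le63$. Then
$$\langle u,y\rangle+Z/4=63\big(\langle u,z(x)\rangle+\tau Z\big).$$
If $x$ is not aligned, this quantity lies in $[-\frac12,\frac12]$. Hence $J\ge t/2$ implies $\psi_1\le0$, and $J<t/2-1$ implies $\psi_1>1$. Both conditions follow.

**Condition 3.** If $\|y\|>30.5$, every rollout fails, so (S.1) is violated. If $t\ge K/4-1$, then $\iota(x)>k+1$. An unaligned point with such $t$ always fails, by condition 2.

It remains to show that (S.2) is violated when $\|y\|\le30.5$ and $t<K/4-1$. Let $\omega=1$ if $\langle u,y\rangle<4$, and $\omega=0$ otherwise. Put
$$w=\big(0.8,\ \omega u-y/100\big),\qquad\|w\|^2\le0.8^2+1.305^2<1.6^2.$$

Since $r\le2\eta/L$, each point of $\mathbb B(x,r)$ has coordinates $(t',y')$ within distance $1$ of $(t,y)$. Suppose $G_u>-\eta$ at such a point. Its subgradients are then $L/2$ times convex combinations of subgradients, in $(t,y)$, of those $\psi_i$ that are positive there.

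- If $\psi_1>0$, then $\langle u,y'\rangle<3$, so $\omega=1$. Each subgradient has the form $(b,-u)$ with $b\in[0,1]$. Its inner product with $w$ is at most $0.8-1+0.04=-0.16$.
- If $\psi_2>0$, then $\|y'\|>30$ and the gradient is $(0,2y'/\|y'\|)$. We have $\omega\langle u,y'\rangle\le5$ and $\langle y,y'\rangle/\|y'\|\ge29$. The inner product with $w$ is at most $2(1/6-0.29)<-0.16$.

Every such constraint subgradient $v$ thus satisfies $\langle v,w\rangle\le-0.08L\le-1.6\varepsilon$. Also $\langle\nabla f,w\rangle=-1.6\varepsilon$ throughout $\mathbb B(x,r)$. Therefore
$$\operatorname{dist}(0,\mathcal G(x))\ge1.6\varepsilon/\|w\|>\varepsilon.$$

Lemma 10 now applies with $\Lambda=(d-1)/252^2$. For a small absolute constant $c$, the condition $d\ge1/c$ gives $\Lambda\ge12$, $n_*\ge cd^2$ and $\Lambda/8\ge cd$. This proves (b). ∎

**The remark after Theorem 7.** The noise bound follows from $\psi_1-\max\{0,\psi_2\}\le33$. The bound $\langle v,w\rangle\le-0.08L$ holds for every $t$, and gives the constraint qualification. For the safe path, move $y$ from $0$ to $3u$ at $t=0$, and then increase $t$. Both $\psi_i$ stay negative along it.

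## Appendix G. Proof of Theorem 9

Take $x_0=0$.

**Part (a): parameters.** Let $\mu_j=(1-1/(2\kappa))^j$, and let $k$ be the least index with $\mu_k\le\rho/4$. Then $\mu_k\ge\rho/8$ and $k-1\le2\kappa\ln(4/\rho)$. Set
$$\alpha=\tfrac14,\qquad\nu=\frac{\beta\mu_k}{32L},\qquad a=\frac{L\nu}{4R},\qquad T=\lceil(4R/\nu)^2\rceil.$$
Take $M$ from Fact 1 with $L'=L$, $\Sigma=\sigma+LR$ and $\alpha'=\alpha/(6Tk)$. Put
$$W=6M+1,\quad B=\left\lceil\frac{2T^2k^2W}{\alpha V}\right\rceil,\quad n_j=\lceil1/p\rceil B^{k-j},\quad\ell_j=\left\lfloor\frac{TkWn_{j+1}}V\right\rfloor.$$
Write $h^j=h_{n_j,\beta\mu_j}$. Its measurements lie in $[0,LR]$.

**Algorithm.** We use a switching subgradient method (Polyak, 1967). Start with $y_1=0$. In iteration $t=1,\dots,T$, visit the levels $j=1,\dots,k$, with $z_j=(1-\mu_j)y_t$. At each level, estimate $h^j(z_j)$ and act as follows.

1. If the estimate exceeds $3L\nu$, compute an estimate $g_t$ of $\nabla h^j_\nu(z_j)$ and end the iteration.
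2. Otherwise, if $j<k$, run $\mathrm{Test}(z_j,3\beta\mu_j/4,\ell_j)$. Continue to the next level if it passes, and abort the algorithm if it does not.
3. Otherwise $j=k$. Record $z_k$ with an estimate of $f(z_k)$, and compute an estimate $g_t$ of $\nabla f_\nu(z_k)$.

Then put $y_{t+1}=\Pi_X\big(y_t-Rg_t/(2L\sqrt T)\big)$. At the end, output the recorded point with the lowest estimated cost. After an abort, or if nothing was recorded, output any point already rolled out.

Gradient estimates use (4) with $w=0$, so level $j$ stays in $\mathbb B(z_j,\nu)\subset X$. It computes at most three estimates, and $\ell_j/n_j\le\alpha/(2Tk)$. Hence it makes at most $Wn_j$ rollouts. The total is at most $TkW\lceil1/p\rceil B^{k-1}$, which has the stated form.

**Safety.** Put $z_0=0$. Every rollout of level $j+1$ lies within
$$R(\mu_j-\mu_{j+1})+\nu=\frac{\beta\mu_j}{2L}+\nu\le\frac{3\beta\mu_j}{4L}$$
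of $z_j$. So level $1$ has no failures. By Lemma 3, each later level of each iteration contributes at most $V/(Tk)$ expected failures. The learner is $V$-safe.

**Correctness.** If an accurate estimate is at most $3L\nu$, then $h^j(z_j)\le4L\nu\le\beta\mu_j/8$. By Fact 2,
$$\mathbb P\{G(z_j,\xi)>-3\beta\mu_j/4\}\le1/n_j.$$
A union bound shows that, with probability at least $1-\alpha$, all estimates are accurate and all tests pass. On this event, every recorded point satisfies (S.1).

Let $x^*$ be optimal, and put $z_j^*=(1-\mu_j)x^*$. Convexity gives $G(z_j^*,\xi)\le-\beta\mu_j$ for all $\xi$, so $h^j(z_j^*)=0$.

By (7) and $\|g_t\|\le2L$, some iteration $t$ satisfies
$$\langle g_t,y_t-x^*\rangle\le2LR/\sqrt T\le L\nu/2.$$
Suppose this $g_t$ estimates $\nabla\varphi_\nu(z_j)$. The estimation error adds at most $2Ra=L\nu/2$ to the inner product. Since $\varphi$ is convex and $\varphi\le\varphi_\nu\le\varphi+L\nu$,
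$$\varphi(z_j)\le\varphi_\nu(z_j^*)+(1-\mu_j)\langle\nabla\varphi_\nu(z_j),y_t-x^*\rangle\le\varphi(z_j^*)+2L\nu.$$

If $\varphi=h^j$, the estimate of $h^j(z_j)$ was at most $3L\nu$, which contradicts Step 1. Hence $\varphi=f$, and some recorded point has cost at most $f^*+\mu_kLR+2L\nu$. Selection by estimated cost loses at most $2L\nu$ more. Since $\mu_kLR+4L\nu\le\rho LR$, part (a) follows.

**Part (b): construction.** Rescale so that $L=R=1$ and $\beta=1/\kappa\le1/8$. The hypotheses give $k\ge1$. Put
$$\tau=\beta/2,\qquad q=1-4\beta,\qquad c_j=\tfrac14q^{3j+2}.$$
Write $x=(t,y)$ and $g=\frac12-t$. With $u,J,Z$ as in Appendix E, let $s=\langle u,y\rangle+\tau Z$, and define
$$f(x)=-t,\qquad G_u(x,\xi)=\max\Big\{-2\beta g,\ \tfrac12\big(c_J(1-4s)-g\big)\Big\}.$$
Both pieces are affine in $x$ and $1$-Lipschitz. The point $(\frac12,u/2)\in X$ has $g=0$ and $s\ge\frac14$, so it is feasible for every $\xi$. Therefore $f^*\le-\frac12$.

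Set $z(x)=y$. For $g>0$, define $\iota(x)$ by $g=\frac14q^{3\iota(x)}$. For $g\le0$, put $\iota(x)=+\infty$.

**Conditions 1 and 2.** If $x$ is not aligned, then $|s|\le\beta$, so $q\le1-4s\le1/q$.

If $J\ge\iota(x)$, then $g\ge c_J/q^2$. The second piece is at most $\frac12(qg-g)=-2\beta g$, so $G_u=-2\beta g$. This proves condition 1. At $x=0$, it also gives $G_u(0,\xi)=-\beta$, so Assumption 3 holds.

If $J<\iota(x)-1$, then $g<qc_J$, and the second piece is positive. This proves condition 2.

**Condition 3.** A solution has $g\le\rho$. Since $4\beta\le\frac12$,
$$3\ln(1/q)\le24\beta\ln2<17/\kappa.$$
The choice of $k$ therefore gives $\rho<\frac14q^{3(k+1)}$, so a solution has $\iota(x)>k+1$. If it were not aligned, it would fail for every $\xi$, contradicting (S.1).

Lemma 10 applies with $\Lambda=(d-1)/(4\kappa^2)$. For a small absolute constant $c$, the condition $d\ge\kappa^2/c$ gives $\Lambda\ge12$, $n_*\ge cd^2/\kappa^4$ and $\Lambda/8\ge cd/\kappa^2$. This proves (b). ∎
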